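\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gap}{\mathsf{G}}
\newcommand{\Lz}{\mathsf{L}_{z}}
\newcommand{\Vz}{\mathsf{V}_{z}}
\newcommand{\dQ}{\,\mathrm{d}Q}

\begin{document}

\title{Non-Additivity of the Equivalence between $f$-Divergence Regularizations of Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In empirical risk minimization with $f$-divergence regularization (ERM-$f$DR), one divergence can be exchanged for another by transforming the empirical risk. The transformed risk, however, is no longer an average over data points. The extent to which this structure can be retained is studied for losses in $[0,1]$ by allowing any risk of order $k$, that is, any average of functions of $k$ of the $n$ data points. The regularization factor $\lambda$ separates two regimes: $i)$ if the slope of $f$ at infinity is at least $1/\lambda$, any accuracy in total variation is achieved with an order that depends on neither $n$ nor the set of models; and $ii)$ otherwise, there is a learning problem on which every Gibbs algorithm of order $n-1$ stays at an explicit distance from the ERM-$f$DR solution, even for independent data from a known distribution. This distance is shown to be optimal. For the reverse relative entropy and $\lambda\le 1/2$, the worst-case distance is exactly $1-\lambda$ for every $k<n$, which is also achieved by ignoring the data.
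\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) ranks models by their average loss on a training dataset \cite{vapnik}. Much of its practical value comes from the objective being an average. In particular, an average can be estimated without bias from a few data points, which is the basis of stochastic gradient methods for optimization and sampling \cite{welling}.

When the optimization is over probability measures on the models, a common regularizer is an $f$-divergence with respect to a reference measure. The relative entropy (Type-I) leads to the Gibbs algorithm \cite{typeI}, and the reverse relative entropy (Type-II) is studied in \cite{typeII}. The general problem, known as ERM-$f$DR, is solved under various conditions in \cite{teboulle,alquier,source,journal,westerhout}.

Daunas, Esnaola, Perlaza, and Poor \cite[Theorem~2]{source} showed that the solution obtained with one divergence is also obtained with any other, provided that both are generated by strictly convex and differentiable functions and the empirical risk is suitably transformed. The result is developed in \cite[Theorem~6]{journal} and has counterparts in optimal transport \cite{nicaise} and reinforcement learning \cite{zhang}. The transformation involves the normalization constant of the original problem, and thus all data points at once. The analogous drawback is pointed out in \cite{nicaise}. This leaves open whether some other loss function, possibly acting on minibatches, gives the same solution at least approximately.

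The closest negative result is that the relative entropy is the only $f$-divergence for which updating on two batches in turn agrees with updating on their union \cite{bissiri}. It concerns exact identities with an unchanged loss, and excludes neither approximations nor losses that couple many data points. On the positive side, certain non-Gibbs posteriors are approximated in \cite{mclatchie} by marginals of Gibbs measures on an enlarged space. Here, as in \cite{source}, the set of models is kept fixed.

This work measures the error of the best equivalence whose risk couples at most $k$ of the $n$ data points. Firstly, an explicit lower bound is proved for every $k<n$ when the new regularizer belongs to a class that contains the relative entropy, Jeffreys, and $\chi^2$ divergences. Secondly, this bound is shown to be approached with $k$ independent of $n$. Hence, in the worst case, order $n-1$ is essentially no better than a large constant order, while order $n$ is exact. Finally, for every pair of divergences among the examples in \cite{source}, the regularization factors for which a constant order suffices are characterized. The threshold is the worst-case value of the minimum regularization factor of \cite[Section~IV]{source} in the three cases where it is positive.

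\section{Empirical Risk Minimization Problem}

A \emph{learning problem} consists of finite sets $\mathcal M$, $\mathcal X$, and $\mathcal Y$ of models, patterns, and labels; a function $h:\mathcal M\times\mathcal X\to\mathcal Y$; a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ with $\ell(y,y)=0$; and a reference probability measure $Q$ with support $\mathcal M$. Finiteness guarantees that the optimization problems below have solutions. No bound depends on the sizes of these sets.

Let $[n]=\{1,\ldots,n\}$. A dataset $z=((x_i,y_i))_{i\in[n]}$ induces the empirical risk
\begin{equation}
\Lz(\theta)=\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i).
\end{equation}
The part of $z$ indexed by $\mathcal I\subseteq[n]$ is denoted by $z_{\mathcal I}$.

\begin{definition}[Risk of Order $k$]\label{DefOrder}
Let $0\le k\le n$. A risk of order $k$ is a function of the form
\begin{equation}
\Vz(\theta)=\binom nk^{-1}\sum_{\mathcal I\subseteq[n],\,|\mathcal I|=k}\ell_{\mathcal I}(\theta,z_{\mathcal I}),
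\end{equation}
where the $\ell_{\mathcal I}$ are arbitrary real functions.
\end{definition}

The functions $\ell_{\mathcal I}$ may be tailored to $n$ and to the learning problem, and their magnitude is unrestricted. Order one includes all surrogate losses, and order $n$ includes all functions of the dataset. Order $k$ includes all lower orders and every objective that has an unbiased estimator based on a minibatch of size $k$. The term \emph{order} is borrowed from \cite{minsky}.

\section{The ERM-$f$DR with Risks of Order $k$}

\subsection{Preliminaries}

Let $f:(0,\infty)\to\mathbb R$ be strictly convex and differentiable, with $f(1)=0$ and $f(0)$ defined as a limit. The corresponding divergence is $\mathsf D_f(P\|Q)=\int f(\frac{\mathrm dP}{\mathrm dQ})\dQ$. Adding a multiple of $x-1$ to $f$ does not change it, so the derivative is assumed to satisfy $\dot f(1)=0$. Let
\begin{equation}
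s_f=\lim_{x\to\infty}\dot f(x)\in(0,\infty].
\end{equation}
Let $\phi:(-\infty,s_f)\to[0,\infty)$ be the inverse of $\dot f$, extended by zero below the range of $\dot f$. The function $\phi$ is continuous and nondecreasing, satisfies $\phi(0)=1$, and diverges at $s_f$. A second function $g$ satisfies the same conditions as $f$, and $\psi$ denotes the extended inverse of $\dot g$.

Given $\lambda>0$ and $V:\mathcal M\to\mathbb R$, consider the problem
\begin{equation}\label{EqProblem}
\min_P\ \int V\,\mathrm dP+\lambda\mathsf D_f(P\|Q)
\end{equation}
over the probability measures on $\mathcal M$. The following lemma is the finite form of \cite[Theorem~1]{source}, with zero probabilities allowed.

\begin{lemma}\label{LemSolution}
The unique solution to \eqref{EqProblem} is
\begin{equation}\label{EqSolution}
P^f_V(\theta)=Q(\theta)\,\phi\bigl(b-V(\theta)/\lambda\bigr),
\end{equation}
where $b=b(V)<s_f+\min V/\lambda$ is the unique real for which the total mass is one.
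\end{lemma}
\begin{IEEEproof}
As a function of $b$, the total mass is continuous, is strictly increasing where positive, and has limits $0$ and $\infty$. For $p=\phi(u)$ and $x\ge0$, it holds that $f(x)\ge f(p)+u(x-p)$, with equality only at $x=p$. Integrating this inequality with $u=b-V/\lambda$ and $x=\frac{\mathrm dP}{\mathrm dQ}$ completes the proof.
\end{IEEEproof}

Densities are taken with respect to $Q$, and $\|\cdot\|$ is the norm of $L^1(Q)$. The total variation is
$\TV(P,P')=1-\sum_\theta\min\{P(\theta),P'(\theta)\}$, which is half the distance between the densities.

\begin{lemma}\label{LemNormalize}
If $-V/\lambda<s_g$ on $\mathcal M$ and the probability measure $P$ has density $p$, then
$\TV(P^g_V,P)\le\|\psi(-V/\lambda)-p\|$.
\end{lemma}
\begin{IEEEproof}
The difference between the density of $P^g_V$ and $\psi(-V/\lambda)$ has constant sign. Its norm is therefore $|1-\int\psi(-V/\lambda)\dQ|\le\|\psi(-V/\lambda)-p\|$. The claim follows from the triangle inequality.
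\end{IEEEproof}

\subsection{Problem Formulation}

In this notation, the equivalence in \cite[Theorem~2]{source} states that, if $P^f_{\Lz}$ has full support, then $P^f_{\Lz}=P^g_{\Vz}$ for
\begin{equation}\label{EqTransform}
\Vz(\theta)=-\lambda\dot g\bigl(\phi(b(\Lz)-\Lz(\theta)/\lambda)\bigr).
\end{equation}
This risk is of order $n$. The \emph{equivalence gap} of order $k$ is
\begin{equation}
\Gap_{n,k}=\sup\ \inf_{\mathsf V}\ \max_z\ \TV\bigl(P^f_{\Lz},P^g_{\Vz}\bigr),
\end{equation}
where the supremum is over learning problems and the infimum is over risks of order $k$. The dependence on $f$, $g$, and $\lambda$ is implicit. Using the same $\lambda$ in both problems is no restriction, as $\mathsf V$ can be rescaled. From \eqref{EqTransform}, and a limit if some probabilities vanish, it follows that $\Gap_{n,n}=0$.

The results are expressed in terms of
\begin{equation}\label{EqMass}
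m=\begin{cases}1-\phi(s_f-1/\lambda),&\text{if }\lambda s_f<1,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Each of the following assumptions is used only where stated.
\begin{itemize}
\item[$(a)$] There is an integer $K\ge1$ such that for all $1\le x\le y$,
\begin{equation}\label{EqGrowth}
\dot g(2x)-\dot g(x)\le K\bigl(\dot g(2y)-\dot g(y)\bigr).
\end{equation}
\item[$(b)$] The functions $f$ and $g$ are real analytic on $(0,\infty)$ and have positive second derivatives.
\end{itemize}

\subsection{Characterization of the Equivalence Gap}

The main result is the following lower bound.

\begin{theorem}\label{ThLower}
Let $g$ satisfy $(a)$. For all $n\ge1$ and $\eta>0$, there exist a learning problem and a probability measure $P_Z$ on $\mathcal X\times\mathcal Y$ such that every risk $\mathsf V$ of order $n-1$ satisfies
\begin{equation}
\Ex_{z\sim P_Z^n}\,\TV\bigl(P^f_{\Lz},P^g_{\Vz}\bigr)\ge m-\eta.
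\end{equation}
In particular, $\Gap_{n,k}\ge m$ for all $k<n$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{SecConstruction}.
\end{IEEEproof}

The risk in Theorem~\ref{ThLower} is chosen with knowledge of $P_Z$, and the error is an average over datasets. The next theorem shows that $m$ cannot be increased, even for the worst dataset.

\begin{theorem}\label{ThUpper}
For all $f$, $g$, and $\lambda$,
\begin{equation}
\limsup_{k\to\infty}\ \sup_{n\ge k}\Gap_{n,k}\le m.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppUpper}.
\end{IEEEproof}

\begin{corollary}\label{CorGap}
If $g$ satisfies $(a)$, there is a sequence $\eta_k\to0$ such that $m\le\Gap_{n,k}\le m+\eta_k$ for all $n>k$.
\end{corollary}

\subsection{Examples}

All six divergences in \cite[Section~III-D]{source} satisfy $(b)$.

\subsubsection{Relative Entropy, Jeffreys, and $\chi^2$ Divergences}
The derivatives are $\log x$, $\log x+1-1/x$, and $2(x-1)$. In the role of $f$, each has $s_f=\infty$, and thus $m=0$. In the role of $g$, each satisfies $(a)$ with $K=2$.

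\subsubsection{Hellinger Divergence}
For $\dot f(x)=1-1/\sqrt x$, it holds that $s_f=1$ and $m=1-\lambda^2$ for $\lambda<1$.

\subsubsection{Jensen-Shannon Divergence}
For $\dot f(x)=\log\frac{2x}{x+1}$, it holds that $s_f=\log2$ and $m=1-(e^{1/\lambda}-1)^{-1}$ for $\lambda<1/\log 2$.

\subsubsection{Reverse Relative Entropy}
For $\dot f(x)=1-1/x$, it holds that $s_f=1$ and $m=1-\lambda$ for $\lambda<1$. In this case, the gap is obtained exactly at every order.

\begin{corollary}\label{CorExact}
If $\dot f(x)=1-1/x$, $\lambda\le1/2$, and $g$ satisfies $(a)$, then $\Gap_{n,k}=1-\lambda$ for all $0\le k<n$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{ThLower}. For the upper bound, take $\mathsf V=0$, whose solution is $Q$. By \eqref{EqSolution}, the density of $P^f_{\Lz}$ is $p=\lambda/(\beta+\Lz-\min\Lz)$ for some $\beta\in(0,\lambda]$. It has mean one and lies between $p_0=\lambda/(1+\beta)$ and $p_1=\lambda/\beta$. Bounding $\max\{p-1,0\}$ by its chord yields
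\begin{align}
\TV(P^f_{\Lz},Q)&\le\frac{(p_1-1)(1-p_0)}{p_1-p_0}\nonumber\\
&=\frac{(\lambda-\beta)(1-\lambda+\beta)}{\lambda}\le1-\lambda,
\end{align}
where the last step uses that $x(1-x)$ increases on $[0,1/2]$.
\end{IEEEproof}

Thus, for $\lambda\le 1/2$, no Gibbs algorithm whose loss acts on $n-1$ data points has a better worst-case approximation guarantee for the Type-II solution than the reference measure itself. Moreover, enlarging the range of the loss amounts to reducing $\lambda$. Without a bound on the loss, which is the setting of \cite{source}, the gap in the last three examples therefore equals one for all $k<n$ and all $g$ satisfying $(a)$.

\section{Analysis of the Regularization Factor}

The threshold $1/s_f$ in \eqref{EqMass} has an interpretation in terms of \cite[Section~IV]{source}. Suppose that $\dot f(0^+)=-\infty$, and allow infinite sets of models for the moment. If $\lambda>1/s_f$, the constant $b$ in \eqref{EqSolution} exists in $[0,1/\lambda]$ for every $Q$. If $\lambda<1/s_f$, it does not exist when the law of $\Lz$ under $Q$ has nearly all its mass at one and a sufficiently thin tail reaching zero. Hence, $1/s_f$ is the worst-case minimum regularization factor.

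Above this threshold, and under the same condition on $\dot f$, the following theorem gives exponential decay of the gap.

\begin{theorem}\label{ThExp}
If $(b)$ holds and $[-1/\lambda,1/\lambda]$ is contained in the range of $\dot f$, then $\Gap_{n,k}\le Ce^{-ck}$ for all $k\le n$, where $C,c>0$ depend only on $f$, $g$, and $\lambda$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppExp}.
\end{IEEEproof}

This reveals an asymmetry. For every $\lambda$, Type-II regularization reproduces the Gibbs algorithm to accuracy $\eta$ with order $O(\log(1/\eta))$. The reverse holds for $\lambda>1$, whereas for $\lambda<1$ any worst-case accuracy better than $1-\lambda$ requires order $n$.

Below the threshold, an order close to $n$ remains necessary without Assumption $(a)$.

\begin{theorem}\label{ThAll}
Let $(b)$ hold, with $g$ not a multiple of $f$, $\dot f(0^+)=-\infty$, and $\lambda s_f<1$. For every $\alpha\in(0,1)$, there exists a $\zeta>0$ such that $\Gap_{n,k}\ge\zeta$ for all $n$ and all $k\le(1-\alpha)n$.
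\end{theorem}

The proofs of Theorems~\ref{ThLower} and~\ref{ThAll} use the following form of \eqref{EqSolution}. For $\lambda s_f<1$ and $u>0$, let $w(u)=\phi(s_f-u/\lambda)$. This function is continuous and nonincreasing, with $w(0^+)=\infty$ and $w(1)=1-m<1$. Then,
\begin{equation}\label{EqW}
P^f_{\Lz}(\theta)=Q(\theta)\,w(\Lz(\theta)-\tau),\qquad\tau<\min\Lz,
\end{equation}
where $\tau=\lambda(b(\Lz)-s_f)$.

\begin{IEEEproof}[Proof of Theorem~\ref{ThAll}]
The function $W=\dot g\circ w$ is analytic on $(0,\infty)$. It is not affine, since otherwise $\dot g$ would be a multiple of $\dot f$. Choose $a\in(0,1)$ with $\dot W(a)\ne\dot W(1)$, and let $R(t)=W(a-t)-W(1-t)$. Decreasing $\alpha$ only strengthens the claim, so assume that $\alpha<a$, $w(1-\alpha)<1$, and $\Delta=|R(\alpha)-R(0)|>0$. Choose $q\in(0,1/3)$ such that
\begin{equation}\label{EqDeficit}
w(1-\alpha)+q\,w(a-\alpha)<1.
\end{equation}

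Let $B>2^n$ be prime, and let $\mathcal C\subseteq\mathbb F_B^n$ be a Reed--Solomon code of dimension $k+1$. It has $B^{k+1}$ words, and any two differ in at least $n-k\ge\alpha n$ positions. The sums of functions of $k$ coordinates form a space of dimension at most $\binom nkB^k<|\mathcal C|$. Hence, some nonzero function on $\mathcal C$ is orthogonal to all of them, including the constants. Normalizing its positive and negative parts gives probability measures $\kappa_+$ and $\kappa_-$ with disjoint supports, under which every such sum has the same expectation. This is the duality used for polynomial threshold functions in \cite{aspnes}.

Let $\mathcal X=[n]\times\mathbb F_B$ and $\ell(y',y)=|y'-y|$. To $c\in\mathcal C$, associate the dataset with patterns $(i,c_i)$, $i\in[n]$, and zero labels. Three models $\theta_0,\theta_1,\theta_2$ predict the constants $1,a,\alpha$. For each $c'$ in the support of $\kappa_+$, a further model predicts $0$ on the patterns $(i,c'_i)$ and $1$ elsewhere. For $\nu\in(0,1/3)$, let $Q(\theta_0)=1-q-\nu$ and $Q(\theta_1)=q$, and let the other models share the mass $\nu$. Then, $\min\Lz=0$ under $\kappa_+$ and $\min\Lz=\alpha$ under $\kappa_-$.

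By \eqref{EqW} and \eqref{EqDeficit}, the solution gives the models other than $\theta_0,\theta_1$ a total mass bounded away from zero. This mass is at most $\nu w(\min\Lz-\tau)$. Thus, $\tau\to\min\Lz$ as $\nu\to0$, uniformly in $n$, $k$, and $c$. Fix $\nu$ so small that $\tau\ge-1$ and $|R(\tau)-R(\min\Lz)|\le\Delta/6$.

Suppose that a risk of order $k$ achieves total variation at most $\zeta$ on every dataset. The densities of $P^g_{\Vz}$ at $\theta_1$ and $\theta_0$ are then within $\zeta/q$ of $w(a-\tau)$ and $w(1-\tau)$, which lie in a fixed compact subset of $(0,\infty)$. For $\zeta$ small enough, independently of $n$ and $k$, Lemma~\ref{LemSolution} yields
\begin{equation}
\bigl|(\Vz(\theta_0)-\Vz(\theta_1))/\lambda-R(\tau)\bigr|\le\Delta/6.
\end{equation}
Hence, $\Vz(\theta_0)-\Vz(\theta_1)$ has different expectations under $\kappa_+$ and $\kappa_-$, which is a contradiction.
\end{IEEEproof}

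Theorems~\ref{ThUpper} and~\ref{ThAll} lead to the following corollary.

\begin{corollary}
For every ordered pair of distinct divergences among the six examples, $\sup_{n\ge k}\Gap_{n,k}\to0$ as $k\to\infty$ if and only if $\lambda s_f\ge1$.
\end{corollary}

\section{Non-Equivalence for Risks of Order $n-1$}\label{SecConstruction}

This section proves Theorem~\ref{ThLower}. Assume that $\lambda s_f<1$, as otherwise $m=0$. In the construction, a dataset singles out a chain of models with decreasing empirical risks. A model of the chain receives appreciable mass only if the risk of its successor is very close to its own. Whether this happens is decided by a function of all $n$ data points that no risk of lower order can predict.

\subsection{A Set That Lower Orders Cannot Predict}

Fix $\epsilon\in(0,1)$. For an integer $T$, let
\begin{equation}
\delta=\epsilon^2,\qquad \mu=\frac{4}{\delta T},\qquad J=1+\Bigl\lfloor\log_2\frac1{\epsilon\mu}\Bigr\rfloor .
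\end{equation}
With $K$ as in \eqref{EqGrowth}, fix $T$ so large that $\mu\le\epsilon$ and
\begin{equation}\label{EqT}
\mu\bigl(7+2\log(1+2TJK)\bigr)\le\epsilon.
\end{equation}
Let $\rho=\delta4^{-T}/T$.

For an integer $B$, let $\mathcal F$ be the space spanned by the real functions on $[B]^n$ that ignore at least one coordinate. A \emph{cell} is an intersection of at most $T$ sets of the form $\{F\le0\}$ or $\{F>0\}$, with $F\in\mathcal F$. In particular, $[B]^n$ is a cell.

\begin{lemma}\label{LemSet}
For all sufficiently large $B$, there exists a set $\mathcal S\subseteq[B]^n$ such that every cell $\mathcal C$ satisfies
\begin{equation}\label{EqSet}
\bigl||\mathcal S\cap\mathcal C|-\delta|\mathcal C|\bigr|\le\rho B^n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The dimension of $\mathcal F$ is at most $d=nB^{n-1}$. The sets $\{F\le0\}$ thus form a class of VC dimension at most $d$, which has at most $(B^n+1)^d$ members by Sauer's lemma \cite[Chapter~13]{devroye}. The number of cells is at most $(2(B^n+1)^d)^T=\exp(o(B^n))$. Include each point in $\mathcal S$ independently with probability $\delta$. By Hoeffding's inequality, a given cell violates \eqref{EqSet} with probability at most $2\exp(-2\rho^2B^n)$. A union bound completes the proof.
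\end{IEEEproof}

Fix such a $B\ge n^2/\epsilon$ and such a set $\mathcal S$.

\subsection{The Learning Problem}

Choose $\gamma\in(0,\frac1{2n}]$ with $w(1-\gamma)\le1-m+\epsilon$. Let $q_0=1$ and $D_1=\gamma/2$. For $t=1,\ldots,T+1$, choose positive reals $q_t$, $d_t$, and $D_{t+1}$, in this order, such that
\begin{align}
&q_t\le\frac{\epsilon\mu}{2}q_{t-1},&&q_tB^{nt}(1+w(D_t))\le\frac{\epsilon}{T+1},\label{Eqq}\\
&d_t<D_t,&&q_tw(d_t)=\mu,\label{Eqd}\\
&D_{t+1}\le D_t/2,&&q_tw(d_t+2D_{t+1})\ge\mu/2.\label{EqD}
\end{align}
This is possible because $w$ is continuous, $w(0^+)=\infty$, and \eqref{Eqq} implies $q_tw(D_t)<\mu$.

The patterns are the strings in $[B]^{T+1}$. Under $P_Z$, the pattern is uniform and the label is zero. The loss is $\ell(y',y)=|y'-y|$.

A \emph{model of depth} $t\in[T+1]$ is an $n\times t$ array over $[B]$ whose first column is strictly increasing. For such a model $\theta$, with columns $c_1,\ldots,c_t$, let
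\begin{equation}
a(\theta)=\gamma-\sum_{j=1}^{t-1}\Delta_j,\qquad
\Delta_j=\begin{cases}d_j,&c_{j+1}\in\mathcal S,\\ D_j,&c_{j+1}\notin\mathcal S.\end{cases}
\end{equation}
By \eqref{Eqd} and \eqref{EqD}, $a(\theta)\in[0,\gamma]$. Let $h(\theta,x)=a(\theta)$ if the string $x$ begins with a row of $\theta$, and $h(\theta,x)=1$ otherwise. Let $Q(\theta)=q_t$. There are at most $B^{nt}$ models of depth $t$, so all these masses add up to at most $\epsilon$. The remaining mass is given to a model $\theta_0$ that always predicts one. The set $\mathcal Y$ consists of zero and the values of $h$.

With probability at least $1-n^2/B\ge1-\epsilon$, the $n$ patterns have distinct first symbols. Until the last step of the proof, condition on fixed and distinct values of these symbols. Sorting the patterns by their first symbol gives an array with columns $c_1,\ldots,c_{T+1}$, where $c_2,\ldots,c_{T+1}$ are independent and uniform on $[B]^n$.

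Let $\theta_t$ be the model formed by the first $t$ columns. Then, $\Lz(\theta_t)=a(\theta_t)$. Every other model of positive depth has loss one on some data point, so its empirical risk is at least $1/n$.

For $t\in[T]$, let $\xi_t$ be the indicator of $c_{t+1}\in\mathcal S$. These variables are independent, with mean within $\rho\le\delta/4$ of $\delta$. Using Chebyshev's inequality for the second bound,
\begin{equation}\label{EqCount}
\Ex\sum_{t=1}^T\xi_t\le\frac5\mu,\qquad
\Pr\Bigl(\sum_{t=1}^T\xi_t<\frac2\mu\Bigr)\le\frac{20}{\delta T}=5\mu.
\end{equation}

\subsection{The Solution with Regularizer $f$}

\begin{lemma}\label{LemTarget}
The measure $P=P^f_{\Lz}$ satisfies:
\begin{itemize}
\item[$i)$] $P(\theta_0)\le1-m+\epsilon$;
\item[$ii)$] $P(\theta_t)\le\mu$ for all $t\in[T]$ with $\xi_t=1$;
\item[$iii)$] $\Ex P(\theta_{T+1})\le6\mu$; and
\item[$iv)$] all remaining models have total mass at most $\epsilon$.
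\end{itemize}
\end{lemma}
\begin{IEEEproof}
In \eqref{EqW}, it holds that $\tau<a(\theta_{T+1})\le\gamma$, which gives $i)$. For $t\in[T]$, it follows that $\Lz(\theta_t)-\tau>\Delta_t$, so \eqref{Eqd} gives $ii)$.

A remaining model $\theta$ of depth $t$ is either $\theta_t$ with $\xi_t=0$, or has empirical risk at least $1/n\ge2\gamma$. In both cases, $\Lz(\theta)-\tau>D_t$, so \eqref{Eqq} gives $iv)$.

Finally, suppose that $P(\theta_{T+1})>\mu$. Then, $a(\theta_{T+1})-\tau<d_{T+1}$, and every $t$ with $\xi_t=1$ satisfies
\begin{equation}
\Lz(\theta_t)-\tau\le d_t+\sum_{j=t+1}^{T+1}D_j\le d_t+2D_{t+1}.
\end{equation}
By \eqref{EqD}, each such $\theta_t$ has mass at least $\mu/2$, which forces $\sum_t\xi_t<2/\mu$. By \eqref{EqCount}, this event has probability at most $5\mu$, which gives $iii)$.
\end{IEEEproof}

\subsection{The Solution with Regularizer $g$}

Fix a risk $\mathsf V$ of order $n-1$, and let $\pi_t=P^g_{\Vz}(\theta_t)$. An index $t\in[T]$ is \emph{heavy} if $\pi_t\ge\epsilon\mu$. Let $N$ be the number of heavy indices $t$ with $\xi_t=1$.

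\begin{lemma}\label{LemHeavy}
It holds that $\mu\,\Ex N\le3\epsilon+\mu(1+2\log(1+2TJK))$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{LemSolution}, $\pi_t=q_t\psi(U_t)$, with $U_t=b'-\Vz(\theta_t)/\lambda$. The constant $b'$ depends on the whole dataset. The first step replaces it by a short deterministic list of guesses.

\emph{Step 1.} For $r\in[T]$ and $j\in\{0,\ldots,J-1\}$, let $x=2^j\epsilon\mu/q_r$, so that $1\le x\le1/q_r$. Split $[\dot g(x),\dot g(2x))$ into $K$ intervals of equal length $\omega$. A \emph{guess} consists of $r$, $j$, and one such interval $[u,u+\omega)$. There are $TJK$ guesses. A guess is \emph{correct} if $r$ is the first heavy index and $U_r\in[u,u+\omega)$. Since $2^J\epsilon\mu>1$, a correct guess exists whenever a heavy index does.

For any guess and $r<t\le T$, let $A_t$ be the indicator of
\begin{equation}\label{EqA}
u+\omega+\frac{\Vz(\theta_r)-\Vz(\theta_t)}{\lambda}\ge\dot g\Bigl(\frac{\epsilon\mu}{q_t}\Bigr).
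\end{equation}
If the guess is correct, the left side lies in $[U_t,U_t+\omega]$. Thus, $A_t=1$ for every heavy $t>r$. Conversely, let $A_t=1$ and $y=\epsilon\mu/(2q_t)$. By \eqref{Eqq}, $y\ge1/q_r\ge x$. Then, \eqref{EqGrowth} yields $U_t\ge\dot g(2y)-\omega\ge\dot g(y)$, that is, $\pi_t\ge\epsilon\mu/2$. A correct guess therefore satisfies
\begin{equation}\label{EqCorrect}
\sum_{t>r}A_t\xi_t\ge N-1,\qquad\sum_{t>r}A_t\le\frac{2}{\epsilon\mu}.
\end{equation}

\emph{Step 2.} Fix any guess, correct or not. Let $M_r=1$ and
\begin{equation}
M_t=\prod_{i=r+1}^t\frac{1+A_i\xi_i}{1+\delta A_i},
\end{equation}
so that $M_t-M_{t-1}=M_{t-1}A_t(\xi_t-\delta)/(1+\delta)$.

Condition on all columns other than $c_{t+1}$, including the later ones. This fixes $\theta_r,\ldots,\theta_t$ and $\xi_1,\ldots,\xi_{t-1}$. Each term of $\mathsf V$ ignores a data point. Hence, for $r\le i\le t$, the value $\Vz(\theta_i)$ is a function of $c_{t+1}$ that belongs to $\mathcal F$. By \eqref{EqA}, the values of $A_{r+1},\ldots,A_t$ partition $[B]^n$ into at most $2^T$ cells. On each cell, $M_{t-1}A_t$ is a constant in $[0,2^T]$. Lemma~\ref{LemSet} then gives $\Ex(M_t-M_{t-1})\le4^T\rho\le1/T$. Summing over $t$ yields $\Ex M_T\le2$.

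\emph{Step 3.} Let $Y$ be one plus the sum of $M_T$ over all guesses. By \eqref{EqCorrect}, a correct guess satisfies $\log M_T\ge(N-1)\log2-2\delta/(\epsilon\mu)$. Consequently,
\begin{equation}
N\le1+2\log Y+\frac{3\delta}{\epsilon\mu},
\end{equation}
which also holds if there is no heavy index. Jensen's inequality gives $\Ex\log Y\le\log(1+2TJK)$, and the claim follows from $\delta=\epsilon^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{ThLower}]
By Lemma~\ref{LemTarget},
\begin{align}
1-\TV\bigl(P,P^g_{\Vz}\bigr)\le{}&1-m+2\epsilon+P(\theta_{T+1})\nonumber\\
&+\epsilon\mu\sum_{t=1}^T\xi_t+\mu N .
\end{align}
By \eqref{EqT}, \eqref{EqCount}, and Lemmas~\ref{LemTarget} and~\ref{LemHeavy}, the conditional expectation of the right side is at most $1-m+11\epsilon$. Datasets with a repeated first symbol have probability at most $\epsilon$. Hence, the expected total variation is at least $m-12\epsilon$, and choosing $\epsilon\le\eta/12$ completes the proof.
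\end{IEEEproof}

\section{Conclusions}

The equivalence between $f$-divergence regularizations can be approximated by minibatch objectives of constant size when $\lambda s_f\ge1$. Otherwise, replacing the regularizer by the relative entropy, Jeffreys, or $\chi^2$ divergence incurs a worst-case error of at least $m$ unless the new objective couples all $n$ data points, and this constant is optimal.

The lower bounds use highly nonuniform reference measures and regularization factors that do not depend on the data. They concern the form of the objective and not the running time of algorithms. When $g$ does not satisfy $(a)$, Theorem~\ref{ThAll} gives a positive gap, but its exact value is not determined here.

\appendices

\section{Proof of Theorem~\ref{ThUpper}}\label{AppUpper}

A continuous function on a compact interval has a concave nondecreasing modulus of continuity $\Omega$, with $\Omega(0^+)=0$. By Jensen's inequality, composition with that function has the same modulus in $L^1(Q)$. All moduli below depend only on $f$, $g$, $\lambda$, and a fixed $\eta\in(0,1)$.

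Choose $\sigma\in(0,s_f)$ with $\phi(\sigma-1/\lambda)\ge1-m-\eta$. For $L:\mathcal M\to[0,1]$, let $p_L$ be the density of $P^f_L$. As $p_L$ has mean one, $b(L)\in[0,1/\lambda]$. Let
\begin{equation}
\tilde b_L=\min\{b(L),\sigma\},\qquad\tilde p_L=\phi(\tilde b_L-L/\lambda).
\end{equation}
Then, $\tilde p_L\le\min\{p_L,\phi(\sigma)\}$, and
\begin{equation}\label{EqSub}
\int\tilde p_L\dQ=\min\Bigl\{1,\int\phi(\sigma-L/\lambda)\dQ\Bigr\}\ge1-m-\eta.
\end{equation}

Let $\Omega$ be a common modulus of the functions $t\mapsto\phi(u-t/\lambda)$ on $[0,1]$, for $u\in[0,\sigma]$. Given $L$ and $L'$, let $e=\Omega(\|L-L'\|)$ and $p'=\phi(\tilde b_L-L'/\lambda)$. Then, $\|\tilde p_L-p'\|\le e$. By the equality in \eqref{EqSub}, the integrals of $\tilde p_L$ and $\tilde p_{L'}$ differ by at most $e$. The function $p'-\tilde p_{L'}$ has constant sign, so its norm is at most $2e$. Hence, $\|\tilde p_L-\tilde p_{L'}\|\le3e$.

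Define the probability density
\begin{equation}
\hat p_L=(1-\eta)\tilde p_L+1-(1-\eta)\int\tilde p_L\dQ,
\end{equation}
whose values lie in $[\eta,1+\phi(\sigma)]$. Both $p_L$ and $\hat p_L$ dominate $(1-\eta)\tilde p_L$, so $\frac12\|p_L-\hat p_L\|\le m+2\eta$. Moreover, $\|\hat p_L-\hat p_{L'}\|\le6e$, and thus the map $L\mapsto\dot g(\hat p_L)$ has a concave modulus $\Omega_1$ in $L^1(Q)$.

In Definition~\ref{DefOrder}, choose $\ell_{\mathcal I}(\theta,z_{\mathcal I})=-\lambda\dot g(\hat p_{L}(\theta))$, where $L=\mathsf L_{z_{\mathcal I}}$ is the empirical risk on $z_{\mathcal I}$. For a uniform $\mathcal I$ of size $k\ge1$, the variable $\mathsf L_{z_{\mathcal I}}(\theta)$ has mean $\Lz(\theta)$ and variance at most $1/k$. Jensen's inequality yields
\begin{equation}
\bigl\|-\Vz/\lambda-\dot g(\hat p_{\Lz})\bigr\|\le\Omega_1(k^{-1/2}).
\end{equation}
Both $-\Vz/\lambda$ and $\dot g(\hat p_{\Lz})$ take values in $[\dot g(\eta),\dot g(1+\phi(\sigma))]$, on which $\psi$ has a concave modulus $\Omega_2$. By Lemma~\ref{LemNormalize},
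\begin{equation}
\Gap_{n,k}\le m+2\eta+\Omega_2\bigl(\Omega_1(k^{-1/2})\bigr).
\end{equation}
Letting $k\to\infty$ and then $\eta\to0$ completes the proof.

\section{Proof of Theorem~\ref{ThExp}}\label{AppExp}

The proof uses the interpolation method of Barvinok \cite{barvinok}. Let $\mathcal J=[-1/\lambda,1/\lambda]$ and $H=\dot g\circ\phi$. By $(b)$ and compactness, there is an $R>0$ with the following properties. The real points within $2R$ of $\mathcal J$ lie in the range of $\dot f$. The functions $\phi$ and $H$ extend holomorphically to the complex $2R$-neighborhood of $\mathcal J$, where $|H|\le C_0$. For $u\in\mathcal J$ and $|v|<2R$,
\begin{equation}\label{EqDerivative}
|\dot\phi(u+v)-\dot\phi(u)|\le\dot\phi(u)/4 .
\end{equation}

Fix $L:\mathcal M\to[0,1]$ and $t_0\in[0,1]$. Let $b_0=b(t_0L)$, so that $u=b_0-t_0L/\lambda$ takes values in $\mathcal J$, and let $A=\int\dot\phi(u)\dQ>0$. For complex $t$ and $b$ with $|t-t_0|<\lambda R/4$ and $|b-b_0|\le R$, inequality \eqref{EqDerivative} gives
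\begin{equation}
\Bigl|\int\phi(b-tL/\lambda)\dQ-1-A(b-b_0)\Bigr|\le\frac{9}{16}AR.
\end{equation}
By Rouch\'e's theorem, the integral equals one at exactly one point $b_t$ of the disc $|b-b_0|<R$. This root is simple, so $b_t$ is holomorphic in $t$. For $t\in[0,1]$, it is real by symmetry and thus equals $b(tL)$. Hence, the branches obtained from different $t_0$ agree on their overlaps.

It follows that $\Gamma_\theta(t)=H(b_t-tL(\theta)/\lambda)$ is holomorphic and bounded by $C_0$ on the open $\lambda R/4$-neighborhood $\mathcal U$ of $[0,1]$. The set $\mathcal U$ depends on neither $L$ nor $Q$. By the implicit function theorem, for small $t$, $\Gamma_\theta(t)$ is an analytic function of the vector $tL$. Its $j$-th Taylor coefficient at zero is therefore a homogeneous polynomial of degree $j$ in $L$.

Let $\chi$ map the unit disc conformally onto $\mathcal U$, with $\chi(0)=0$ and $\chi(\varrho)=1$ for some $\varrho\in(0,1)$. Let $G_\theta(L)$ be the real part of the Taylor polynomial of degree $k$ of $\Gamma_\theta\circ\chi$ at zero, evaluated at $\varrho$. Since $\chi(0)=0$, $G_\theta$ is a polynomial of degree at most $k$ in $L$. With $p_L$ the density of $P^f_L$, it holds that $\Gamma_\theta(1)=\dot g(p_L(\theta))$, so Cauchy's estimates yield
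\begin{equation}
\bigl|G_\theta(L)-\dot g(p_L(\theta))\bigr|\le\frac{C_0\varrho^{k+1}}{1-\varrho}.
\end{equation}

A product of at most $k$ empirical risks is a sum of terms that each involve at most $k$ data points. Thus, $\Vz(\theta)=-\lambda G_\theta(\Lz)$ is a risk of order $k$. The function $\psi$ is Lipschitz on a neighborhood of the compact set $H(\mathcal J)$, so Lemma~\ref{LemNormalize} proves the bound for all $k$ above a constant. Increasing $C$ covers the remaining $k$.

\begin{thebibliography}{99}
\bibitem{vapnik} V.~Vapnik, ``Principles of risk minimization for learning theory,'' in \emph{Advances in Neural Information Processing Systems}, vol.~4, 1992.
\bibitem{welling} M.~Welling and Y.~W. Teh, ``Bayesian learning via stochastic gradient Langevin dynamics,'' in \emph{Proc. ICML}, 2011.
\bibitem{typeI} S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini, ``Empirical risk minimization with relative entropy regularization,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~7, pp.~5122--5161, 2024.
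\bibitem{typeII} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Asymmetry of the relative entropy in the regularization of empirical risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~8, pp.~6198--6226, 2025.
\bibitem{teboulle} M.~Teboulle, ``Entropic proximal mappings with applications to nonlinear programming,'' \emph{Math. Oper. Res.}, vol.~17, no.~3, 1992.
\bibitem{alquier} P.~Alquier, ``Non-exponentially weighted aggregation: Regret bounds for unbounded loss functions,'' in \emph{Proc. ICML}, 2021.
\bibitem{source} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Equivalence of empirical risk minimization to regularization on the family of $f$-divergences,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~759--764, arXiv:2402.00501.
\bibitem{journal} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Empirical risk minimization with $f$-divergence regularization,'' arXiv:2601.13191, 2026.
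\bibitem{westerhout} J.~Westerhout and H.~D. Nguyen, ``Exact solutions to unrestricted generalized variational inference problems,'' arXiv:2606.25492, 2026.
\bibitem{nicaise} M.~Nicaise, Y.~Bermudez, and S.~M. Perlaza, ``Equivalence of optimal transport problems to regularization on the family of $f$-divergences,'' arXiv:2604.12996, 2026.
\bibitem{zhang} L.~Zhang and J.~Ba, ``EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and top-$k$ KL,'' arXiv:2602.04417, 2026.
\bibitem{bissiri} P.~G. Bissiri, C.~C. Holmes, and S.~G. Walker, ``A general framework for updating belief distributions,'' \emph{J. R. Stat. Soc. B}, vol.~78, no.~5, 2016.
\bibitem{mclatchie} Y.~McLatchie, L.~Sharrock, D.~T. Frazier, and J.~Knoblauch, ``Gibbs representations of predictively oriented posteriors,'' arXiv:2610.01818, 2026.
\bibitem{minsky} M.~Minsky and S.~Papert, \emph{Perceptrons}. MIT Press, 1969.
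\bibitem{aspnes} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich, ``The expressive power of voting polynomials,'' \emph{Combinatorica}, vol.~14, no.~2, 1994.
\bibitem{devroye} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{barvinok} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\end{thebibliography}

\end{document}
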